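# Where BARYGD Comes to Rest: The Wasserstein Barycenter on the Line, Not in Higher Dimension

Claude

*Autonomous unpublished manuscript*

*Abstract.* The BARYGD algorithm is designed to sample from a Wasserstein barycenter. It kernelizes the gradient of a marginal penalization but not that of the transport cost. We ask which problem its stable rest states solve when the penalization and the number of particles grow. For Matérn kernels, they converge to the optimal coupling in dimension one. In higher dimension their limits satisfy a different equation, which excludes the barycenter for all relative positions of the marginals except at most one. If the marginals are far apart, almost no trajectory converges. For the Gaussian kernel, we prove a bias that does not vanish with the penalization on an open set of pairs of Gaussian marginals. We also prove a global convergence result on the line.

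## 1. Introduction

The Wasserstein barycenter of Agueh and Carlier (2011) averages probability measures by moving their mass rather than mixing it. Given $\mu_1,\dots,\mu_n$ on $\mathbb R^d$ and positive weights $\lambda_j$ with sum one, it is the minimizer $b$ of $\nu\mapsto\sum\lambda_jW_2^2(\mu_j,\nu)$. It is also the law of $\sum\lambda_jx_j$ under the coupling $\gamma^\star$ of the $\mu_j$ that minimizes a quadratic cost $G$.

Daaloul, Le Gouic, Liandrat and Tournus (2021) use the second description to sample from $b$ without a grid. They consider
$$F^\alpha(\gamma)=G(\gamma)+\alpha\sum\lambda_j\chi^2_{\mu_j}(\gamma_j)$$
and show, under Poincaré and variance inequalities, that its near minimizers approximate $b$ as $\alpha\to\infty$. Their algorithm BARYGD moves $N$ particles along the gradient flow of $F^\alpha$, with the gradient of each $\chi^2$ term replaced by the SVGD field of Liu and Wang (2016). They leave its convergence open.

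A more basic question comes before convergence. Applying an injective operator to a whole gradient preserves its zeros, but applying it to one of two summands need not. *Which problem do the rest states of BARYGD solve?*

Under $\gamma^\star$, the displacement from $\mu_j$ to $b$ is a gradient. At a rest state it is an SVGD field, and such fields have the form $\kappa*(\mu_j\nabla p)$, where $\kappa$ is the kernel. They belong to the Stein geometry of Duncan, Nüsken and Szpruch (2023) rather than to the Wasserstein geometry. This suggests an obstruction but does not prove one: the forces balance only at finitely many particles, and the field may oscillate between them. We show that stability supplies the missing compactness.

The related results we know do not address this question. For SVGD alone, convergence is studied by Lu, Lu and Nolen (2019), Banerjee, Balasubramanian and Ghosal (2025) and Chizat et al. (2026); no external force is present there. Liu, Sun and Zha (2021) and Cances, Mérigot and Nenna (2026) propose other particle methods with penalized marginals and prove consistency of global minimizers. Alfonsi, Coyaud and Ehrlacher (2021) show that local minimizers of a moment-constrained problem are global when the particle weights are free. Conforti, Lacker and Pal (2023) prove convergence of a noisy dynamics on couplings to the entropic optimal plan. We know of no earlier convergence or non-convergence theorem for BARYGD.

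**Contributions.** We show that stable rest states recover the marginals (Proposition 1). For Matérn kernels we derive an equation for their limits (Proposition 2). When $d\ge2$, it implies that BARYGD typically either fails to come to rest or stops at a positive distance from $b$, uniformly in large $\alpha\le N$ (Proposition 3). When $d=1$, stable rest states are consistent (Proposition 4), and the mean-field dynamics converges in time average for strongly log-concave location–scale families (Proposition 5). Finally, we prove a lower bound on the bias for the Gaussian kernel used by Daaloul et al. (Proposition 6).

**Organization.** Section 2 gives the background and assumptions. Section 3 states the general results and Section 4 treats the Gaussian kernel. Section 5 lists what remains open. The proofs are in the appendix.

**Notation.** Absolutely continuous measures are identified with their densities. The marginals of $\gamma$ are $\gamma_j$, and $T_\#\gamma$ is its image by $T$. We write $M_q(\nu)=\int|x|^qd\nu$, and $\operatorname{Var}(\nu)$ for the trace of the covariance. Matrices carry the Frobenius norm, $[P,Q]=PQ-QP$, and $u\wedge w=uw^\top-wu^\top$.

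## 2. Barycenters and Stein fields

For $x=(x_1,\dots,x_n)\in(\mathbb R^d)^n$, let
$$T(x)=\sum\lambda_jx_j,\qquad c(x)=\sum\lambda_j|x_j-T(x)|^2,\qquad G(\gamma)=\int c\,d\gamma .$$
We assume throughout that $n\ge2$ and that

**(A)** $\mu_j=e^{-V_j}$, where $V_j\in C^\infty(\mathbb R^d)$ has bounded Hessian and $x\cdot\nabla V_j(x)\ge C^{-1}|x|^2-C$ for some $C$.

By Agueh and Carlier (2011), $G$ has a unique minimizer $\gamma^\star$ on the set $\Pi$ of couplings of the $\mu_j$, and $b=T_\#\gamma^\star$. Under $\gamma^\star$ we have $T(x)=\nabla\phi_j(x_j)$ with $\phi_j$ convex. When $d=1$, $\gamma^\star$ is the comonotone coupling. Since $c=\sum\lambda_j|x_j|^2-|T|^2$,
$$\operatorname{Var}(b)-\operatorname{Var}(T_\#\gamma)=G(\gamma)-G(\gamma^\star)\qquad(\gamma\in\Pi).\tag{1}$$
Thus every coupling other than $\gamma^\star$ produces samples with too small a variance.

We consider two kinds of kernels $\kappa(x-y)$:

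- the *Gaussian kernel* $\kappa(z)=e^{-|z|^2}$;
- the *Matérn kernels*, for which $\kappa$ is the integrable fundamental solution of $A=(1-\ell^2\Delta)^m$, with bandwidth $\ell\in(0,1]$ and integer $m>1+d/2$.

In both cases $\kappa$ is positive, is $C^2$ with bounded derivatives, and decays faster than any power. It satisfies $|\nabla\kappa(z)|\le C(1+|z|)\kappa(z)$, and its Fourier transform has no zero. Its reproducing kernel Hilbert space $\mathcal H$ embeds in $C^1_b$. For a Matérn kernel, $\mathcal H=H^m(\mathbb R^d)$ with inner product $\langle f,Ag\rangle$.

The SVGD field of $\nu$ for the target $\mu=e^{-V}$ is
$$v(x)=-\int\big[\kappa(x-y)\nabla V(y)+\nabla\kappa(x-y)\big]\,d\nu(y).$$
With the Stein operator $\mathcal Sf=\operatorname{div}f-\nabla V\cdot f=\mu^{-1}\operatorname{div}(\mu f)$, the reproducing property gives the usual identity
$$\langle f,v\rangle_{\mathcal H}=\int\mathcal Sf\,d\nu\qquad(f\in\mathcal H^d).\tag{2}$$

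## 3. Rest states of the algorithm

### 3.1. Definition of the problem

Given $\gamma$, let $v_j$ be the SVGD field of $\gamma_j$ for the target $\mu_j$, and set
$$B_j[\gamma](x)=2\lambda_j\big(T(x)-x_j\big)+\alpha\lambda_jv_j(x_j).$$
For fixed $\alpha$, BARYGD is the Euler scheme for
$$\dot x^i_j=B_j[\gamma](x^i),\qquad\gamma=\frac1N\sum_{i=1}^N\delta_{x^i},\tag{3}$$
and its output is $T_\#\gamma$.

A *rest state* is a zero of the right-hand side of (3), which we identify with its empirical measure. Equivalently,
$$\alpha v_j(x^i_j)=2\big(x^i_j-T(x^i)\big)\quad\text{for all }i,j.\tag{4}$$
It is *stable* if the Jacobian of (3) has no eigenvalue with positive real part there. The rest states are the fixed points of the Euler scheme, and the unstable ones are linearly unstable for every step size.

Only stable rest states can be reached from a random start with a density. Indeed, for a $C^1$ diffeomorphism, the points whose orbit converges to a fixed point with an eigenvalue of modulus greater than one form a null set (Lee et al., 2019). This applies to the time-one map of (3), whose vector field is $C^1$ with linear growth.

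A *limit state* is a $W_2$-limit of stable rest states along a sequence with $\alpha\to\infty$ and $\alpha\le N$. If also $\alpha^2/N\to0$, we call it a *many-particle limit state*.

**Proposition 1.** *For either kind of kernel, every sequence of stable rest states with $\alpha\to\infty$ and $\alpha\le N$ has a subsequence converging in $W_2$. Every limit state belongs to $\Pi$.*

The penalization therefore enforces the constraints, and it remains to find which coupling is selected.

### 3.2. Dimension two and higher

For $\gamma\in\Pi$, define the mean displacement $u_j(y)=\mathbb E_\gamma[x_j-T(x)\mid x_j=y]$. For $\gamma^\star$ it is the gradient field $u_j^\star=\mathrm{id}-\nabla\phi_j$.

**Proposition 2.** *For a Matérn kernel, every limit state satisfies*
$$\operatorname{curl}\big(\mu_j^{-1}Au_j\big)=0,\qquad j=1,\dots,n,\tag{5}$$
*in the sense of distributions. In particular, $\gamma^\star$ can be a limit state only if*
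$$\nabla\mu_j\wedge Au_j^\star=0,\qquad j=1,\dots,n.\tag{6}$$

Condition (6) holds on the line and for concentric radial marginals. It does not survive translations of the marginals, although these merely translate the barycenter.

**Proposition 3.** *Let $d\ge2$ and take a Matérn kernel. Fix $\rho_1,\dots,\rho_n$ satisfying (A). Let $\mu_j=\rho_j(\cdot-a_j)$ and $\tau=(a_j-T(a))_{j\le n}$.*

1. *For all values of $\tau$ except at most one, there are $\delta,\alpha_0>0$ such that every stable rest state with $\alpha_0\le\alpha\le N$ satisfies $W_2(T_\#\gamma,b)\ge\delta$.*
2. *If $\rho_1=\dots=\rho_n$, every limit state satisfies $\operatorname{Var}(T_\#\gamma)\le\operatorname{Var}(b)-|\tau|^2/C$.*
3. *If $|\tau|>C$, there is $\alpha_0$ such that no stable rest state exists for $\alpha_0\le\alpha\le N$. For these parameters, almost no solution of (3) converges.*

*The constant $C$ depends only on the $\rho_j$, the weights and $m$.*

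So the method fails already for $\mathcal N(0,I)$ and $\mathcal N(a,I)$ in the plane, for every $a\ne0$. Since $C$ does not depend on $\ell$, choosing a smaller bandwidth does not remove the bias.

### 3.3. Dimension one

**Proposition 4.** *Let $d=1$ and take a Matérn kernel. Every many-particle limit state equals $\gamma^\star$.*

The next result does not assume that the particles come to rest. It concerns the mean-field dynamics
$$\partial_tX_t=B[\gamma(t)](X_t),\qquad X_0=\mathrm{id},\qquad\gamma(t)=(X_t)_\#\gamma(0).$$
The interaction is $C^1$ with linear growth. For compactly supported $\gamma(0)$, the usual fixed point argument therefore gives a unique global solution, and $X_t$ is $C^1$.

**Proposition 5.** *Let $d=1$ and take either kind of kernel. Suppose that $\mu_j$ is the law of $a_j+s_jY$, where $s_j>0$, $Y\sim e^{-U}$ and $0<\inf U''\le\sup U''<\infty$. Fix a compactly supported $C^1$ density $\gamma(0)$ with finite Fisher information. Then*
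$$\frac1t\int_0^tW_2\big(\gamma(r),\gamma^\star\big)\,dr\longrightarrow0\qquad\text{as }\alpha\to\infty\text{ and }t/\log\alpha\to\infty .$$

## 4. The implemented kernel

The proof of Proposition 2 multiplies elements of $\mathcal H$ by cutoff functions. This is impossible for the Gaussian kernel, whose Hilbert space consists of analytic functions. For Gaussian marginals we use instead two algebraic identities and a trace inequality for stable matrices.

**Proposition 6.** *Take the Gaussian kernel, $n=2$ and $\mu_j=\mathcal N(a_j,\Sigma_j)$, with $\Sigma_1,\Sigma_2$ in a compact set $\mathcal K$ of positive definite matrices. There is $C=C(\mathcal K,\lambda)$ such that every many-particle limit state satisfies*
$$W_2(T_\#\gamma,b)\ \ge\ \frac1C\Big(\big|[\Sigma_1,\Sigma_2]\big|-C\,W_2^2(\mu_1,\mu_2)\Big)_+^2 .$$

The bound is positive on a nonempty open set of pairs in every dimension $d\ge2$. Indeed, take $a_1=a_2$ and $\Sigma_2=\Sigma_1+\varepsilon S$, with $S$ symmetric and $[\Sigma_1,S]\ne0$. The commutator is of order $\varepsilon$, while $W_2^2(\mu_1,\mu_2)=O(\varepsilon^2)$.

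## 5. Conclusion

Kernelizing only the penalization changes the optimality condition of the barycenter problem. The change is harmless on the line in the cases treated here. In higher dimension it creates a bias that a large $\alpha$ does not remove, so the guarantee for minimizers of $F^\alpha$ does not transfer to the algorithm. The obstruction does not concern the LAWGD variant (Chewi et al., 2020) also tested by Daaloul et al., whose penalization force is a gradient.

Several points remain open. Our negative results concern convergence of the particles, and do not describe the output of trajectories that keep moving. We do not treat $\alpha>N$, a range used in the original experiments. Propositions 4 and 6 do not assert that stable rest states exist. Finally, we do not know whether Propositions 3 and 4 hold for the Gaussian kernel.

## A. Proofs

### A.1. Notation

Constants $C$ may change from line to line, but never depend on $\alpha$, $N$ or the rest state. We omit the index of sequences of rest states $\gamma$ and write $\bar\gamma$ for their limit. When $j$ is fixed, we abbreviate $\mu=\mu_j$, $\nu=\gamma_j$ and $v=v_j$.

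The Jacobian of (3) is $J=J^0+R$, where $J^0$ is computed with the fields $v_j$ frozen. The matrix $J^0$ has one diagonal block for each particle $i$, with $(j,l)$ entry
$$2\lambda_j\lambda_lI+\delta_{jl}\lambda_j\big(\alpha Dv_j(x^i_j)-2I\big).\tag{7}$$
The matrix $R$ only links coordinates of the same marginal. Its entry linking $x^i_j$ to $x^{i'}_j$ is at most $C\alpha N^{-1}(1+|x^{i'}_j|)$. When second moments are bounded, we therefore have
$$|\operatorname{tr}R|\le C\alpha,\qquad|R|\le C\alpha.\tag{8}$$

### A.2. Proof of Proposition 1

We first bound the moments of all rest states. We then use stability to bound the Stein fields. The second step is a static version of the divergence computation of Banerjee, Balasubramanian and Ghosal (2025).

**Lemma 1.** *Let $q\ge1$ and $p=2q+d+1$. For every compactly supported probability measure $\gamma$,*
$$\int\sum_j|x_j|^{p-2}x_j\cdot B_j[\gamma]\,d\gamma\le\alpha\Big(C-C^{-1}\sum_jM_q(\gamma_j)^2\Big).$$
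*In particular, each moment is bounded uniformly over all rest states.*

**Lemma 2.** *Along a sequence of stable rest states with $\alpha\to\infty$ and $\alpha\le N$, we have $\alpha\|v_j\|_{\mathcal H}^2\le C$, $\gamma_j\to\mu_j$, and $\sqrt\alpha\,v_j\rightharpoonup0$ weakly in $\mathcal H^d$.*

Proposition 1 follows directly from these lemmas. By Lemma 1, convergence to a limit state also holds against continuous functions of polynomial growth.

**Proof of Lemma 1.** By convexity of $|\cdot|^p$,
$$p\sum\lambda_j|x_j|^{p-2}x_j\cdot(T-x_j)\le|T|^p-\sum\lambda_j|x_j|^p\le0 .$$
For the kernel term, put $z=x-y$. Assumption (A) and Young's inequality give
$$\begin{aligned}-|x|^{p-2}x\cdot\big[\kappa(z)\nabla V(y)+\nabla\kappa(z)\big]&\le\kappa(z)|x|^{p-2}\big[-C^{-1}|x|^2+C+C|x|(1+|z|)\big]\\&\le\kappa(z)\big[C(1+|z|)^p-C^{-1}(1+|x|)^p\big].\end{aligned}$$
The function $\kappa(z)(1+|z|)^p$ is bounded. Partition $\mathbb R^d$ into unit cubes $Q$ with centers $x_Q$. Since $\kappa$ is bounded below on $Q-Q$,
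$$\iint\kappa(x-y)(1+|x|)^p\,d\nu\,d\nu\ge C^{-1}\sum_Q(1+|x_Q|)^p\nu(Q)^2\ge C^{-1}M_q(\nu)^2 .$$
The last step is Cauchy–Schwarz, using $\sum_Q(1+|x_Q|)^{2q-p}<\infty$. ∎

**Proof of Lemma 2.** Stability gives $\operatorname{tr}J\le0$. By (7) and (8),
$$\alpha\sum\lambda_j\int\operatorname{div}v_j\,d\gamma_j\le2d+C\alpha/N\le C .$$
By (2) and (4),
$$\alpha\int\operatorname{div}v_j\,d\gamma_j=\alpha\|v_j\|_{\mathcal H}^2+2\int\nabla V_j(x_j)\cdot(x_j-T)\,d\gamma .$$
The last integral is bounded by Lemma 1, which proves the first claim.

Consequently $v_j\to0$ uniformly, and every limit point $\bar\nu$ of $\gamma_j$ satisfies $\kappa*(\bar\nu\nabla V_j+\nabla\bar\nu)=0$. Taking Fourier transforms gives $\bar\nu\nabla V_j+\nabla\bar\nu=0$. Hence $e^{V_j}\bar\nu$ is constant and $\bar\nu=\mu_j$.

Finally, the functions $\sqrt\alpha\,v_j$ are bounded in $C^1_b$, so any weak limit point $f$ is a locally uniform limit along a subsequence. By (4), $\int|\sqrt\alpha\,v_j|\,d\gamma_j\le C/\sqrt\alpha$. Thus $\int|f|\,d\mu_j=0$, and $f=0$. ∎

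### A.3. Proof of Propositions 2 and 3

We construct test fields that are orthogonal in $L^2(\mu)$ to every SVGD field. The following lemma transfers this orthogonality from $\mu$ to the particles. It gains one derivative, which lets us use the weak convergence in Lemma 2.

**Lemma 3.** *Take a Matérn kernel and a ball $D$. If $g\in H_0^{m-1}(D)$ and $\int g\,d\mu=0$, then*
$$\Big|\int g\,d\nu\Big|\le C\|g\|_{H^{m-1}}\|v\|_{\mathcal H}.$$

**Proof.** By Bogovskii's theorem (Galdi, 2011, Section III.3), the divergence has a bounded right inverse from the functions of integral zero in $H_0^{m-1}(D)$ to $H_0^m(D)^d$. When $d=1$ it is the primitive. Apply it to $\mu g$ and divide by $\mu$. This yields $f$ with $\mathcal Sf=g$ and $\|f\|_{\mathcal H}\le C\|g\|_{H^{m-1}}$. The equality holds pointwise because $m-1>d/2$. Now use (2). ∎

**Proof of Proposition 2.** Let $\theta\in C_c^\infty(D;\mathbb R^d)$ be divergence free, and set $\chi=\mu^{-1}A(\theta/\mu)$. By (2),
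$$\int\chi\cdot v\,d\mu=\langle\theta/\mu,v\rangle_{\mathcal H}=\int\mu^{-1}\operatorname{div}\theta\,d\nu=0 .$$
Lemma 3 therefore applies to $g=\chi\cdot v$. With (4), it gives
$$2\Big|\int\chi(x_j)\cdot(x_j-T)\,d\gamma\Big|=\alpha\Big|\int\chi\cdot v\,d\nu\Big|\le C\|\sqrt\alpha\,v\|_{H^{m-1}(D)}\|\sqrt\alpha\,v\|_{\mathcal H}.$$
The right-hand side tends to zero by Lemma 2 and Rellich's theorem. Hence
$$\int\chi(x_j)\cdot\big(x_j-T(x)\big)\,d\bar\gamma=0.\tag{9}$$
This reads $\langle\mu^{-1}Au_j,\theta\rangle=0$. Taking $\theta=\partial_r\psi\,e_s-\partial_s\psi\,e_r$ with $\psi\in C_c^\infty$ gives (5).

For $\gamma^\star$, the distribution $Au_j^\star$ is a gradient. Then (5) reduces to $\nabla(\mu_j^{-1})\wedge Au_j^\star=0$, which is (6). ∎

**Proof of Proposition 3.** We use the following fact twice. If $\rho$ is a smooth probability density, $d\ge2$ and $\nabla\rho\wedge e\equiv0$, then $e=0$. Otherwise $\rho$ would be constant in the directions orthogonal to $e$, and not integrable.

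Put $y_j=x_j-a_j$. This maps $\Pi$ onto the couplings of the $\rho_j$ and changes $G$ by a constant. Moreover $x_j-T(x)=\tau_j+y_j-T(y)$.

*(First claim.)* If the conclusion fails for some $\tau$, then Proposition 1 and (1) show that $\gamma^\star$ is a limit state. Let $u_j^0$ be the optimal displacement for the $\rho_j$. Condition (6) becomes
$$\nabla\rho_j\wedge(Au_j^0+\tau_j)=0 .$$
If this holds for both $\tau$ and $\tau'$, then $\nabla\rho_j\wedge(\tau_j-\tau_j')=0$ for all $j$, so $\tau=\tau'$.

*(Second and third claims.)* As $\theta$ ranges over the divergence free test fields, the vectors $\int\theta/\rho_j\,dx$ span $\mathbb R^d$. Indeed, if $e$ is orthogonal to all of them, then $\operatorname{curl}(e/\rho_j)=0$, so $e=0$. Fix $d$ fields $\theta$ that give a basis.

The corresponding fields $\chi=\rho_j^{-1}A(\theta/\rho_j)$ are bounded uniformly in $\ell\le1$, and $\int\chi\,d\rho_j=\int\theta/\rho_j\,dx$. By (9), every limit state therefore satisfies
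$$|\tau_j|\le C\int|y_j-T(y)|\,d\bar\gamma,\tag{10}$$
with $C$ independent of $\ell$ and $\tau$.

If the $\rho_j$ coincide, their optimal cost is zero. Then (10) gives $G(\bar\gamma)-G(\gamma^\star)=\int c(y)\,d\bar\gamma\ge|\tau|^2/C$, and the second claim follows from (1).

In general, the right-hand side of (10) is bounded in terms of the first moments of the $\rho_j$. So no limit state exists when $|\tau|>C$, and the third claim follows from the compactness in Proposition 1. ∎

### A.4. Stable matrices

The Jacobian is not symmetric, so stability does not make it negative semidefinite. The next lemma is the substitute. Its first part is the Schur form argument for nearly Hermitian matrices, as in Kahan (1975).

**Lemma 4.** *Let $J$ be a real matrix with no eigenvalue of positive real part. Let $H$ and $K$ be its symmetric and skew-symmetric parts.*

1. *$H$ is within distance $|K|$ of a negative semidefinite Hermitian matrix.*
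2. *If $J$ has size $2p$, and all singular values of the off-diagonal $p\times p$ block of $H$ are at least one, then $\operatorname{tr}J\le-2p+2|K|^2$.*

**Proof.** Take a unitary basis in which $J$ is triangular. In this basis the diagonal entries $r_i$ of $H$ are nonpositive, and the off-diagonal entries of $H$ and $K$ have equal moduli. This proves the first claim, and also
$$\operatorname{tr}H^2-\sum r_i^2\le|K|^2 .$$

Let $\varphi(t)=2t(t+1)_+$. Then $\varphi\le0$ on $(-\infty,0]$, and $\varphi(t)-2t^2$ is concave. Jensen's inequality for each diagonal entry gives
$$\operatorname{tr}\big(\varphi(H)-2H^2\big)\le\sum\big(\varphi(r_i)-2r_i^2\big)\le-2\sum r_i^2 .$$
Hence $\operatorname{tr}\varphi(H)\le2|K|^2$.

Let $h_1\ge\dots\ge h_{2p}$ be the eigenvalues of $H$, and let $i\le p$. The eigenvectors of indices $i,\dots,i+p$ span a space of dimension $p+1$, which contains a unit vector of the form $e=(\xi,0)$. For $h=(h_i+h_{i+p})/2$, the hypothesis gives
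$$1\le|(H-h)e|\le(h_i-h_{i+p})/2 .$$

Now, if $t\ge t'+2$, then
$$\varphi(t)+\varphi(t')\ge2t\ge t+t'+2 .$$
Indeed, $\varphi(t)\ge2t$ always, and $\varphi(t')=0$ if $t'\le-1$. If $t'>-1$, then $t>1$, so $\varphi(t)\ge2t+2$, while $\varphi(t')\ge-1/2$. Summing over the pairs $(h_i,h_{i+p})$ gives $\operatorname{tr}J+2p\le\operatorname{tr}\varphi(H)$. ∎

### A.5. Proof of Proposition 4

We show that the conditional mean of $T$ given $x_j$ is increasing, and then that $T$ equals its conditional mean. The second step uses a sampling inequality. Its proof follows the adaptive partition method of scattered data approximation; see Krieg and Sonnleitner (2024).

**Lemma 5.** *Let $r\ge1$ be an integer and $I$ a bounded open interval. Let $\pi$ have density between $1/L$ and $L$ on $I$, and let $\nu$ be a finitely supported positive measure. For open intervals $Q\subset I$, set*
$$\omega(Q)=\sup\Big\{\int g\,d(\nu-\pi):\ g\in C_c^\infty(Q),\ \|g^{(r)}\|_{L^2}\le1\Big\}.$$
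*There is $C=C(r,L,|I|)$ such that, for all $f\in H^r(I)$,*
$$\int_I|f|\,dx\le C\int_I|f|\,d\nu+C\,\omega(I)\|f\|_{H^r(I)} .$$

**Proof.** Fix a nonzero test function $0\le\eta\le1$ on $(0,1)$, and let $\eta_Q$ be its rescaling to $Q$. Call $Q$ *good* if $\omega(Q)\le\varepsilon|Q|^{r+1/2}$.

Let $P$ be a polynomial of degree less than $r$ with $\sup_Q|P|=1$. By equivalence of norms, $\int\eta_QP^2d\pi$ is comparable to $|Q|$, and $\|(\eta_QP^2)^{(r)}\|_{L^2}\le C|Q|^{1/2-r}$. For $\varepsilon$ small, $\int\eta_QP^2d\nu$ is therefore comparable to $|Q|$ on good intervals. On such intervals, for every polynomial $P$ of degree less than $r$,
$$0<\int\eta_Q\,d\nu\le C|Q|,\qquad|Q|\sup_Q|P|\le C\int\eta_Q|P|\,d\nu .$$
The Taylor polynomial of $f$ at the midpoint satisfies $\sup_Q|f-P|\le C|Q|^{r-1/2}\|f^{(r)}\|_{L^2(Q)}$. Thus, on a good interval,
$$\int_Q|f|\,dx\le C\int_Q|f|\,d\nu+C|Q|^{r+1/2}\|f^{(r)}\|_{L^2(Q)}.\tag{11}$$

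If $I$ is not good, the lemma follows from Cauchy–Schwarz. Otherwise, start from $I$ and bisect an interval whenever both halves are good. The process ends because good intervals contain atoms of $\nu$. Each final interval is good and has a half that is not, so $|Q|^{r+1/2}\le C\omega(Q)$. Combining test functions with disjoint supports gives $\sum\omega(Q)^2\le\omega(I)^2$. Sum (11) and apply Cauchy–Schwarz. ∎

**Proof of Proposition 4.** Fix $j$ and put $Z=\mathrm{id}-\alpha v/2$. By (4), $Z(x_j)=T(x)$ on the support of $\gamma$.

*(Step 1. Monotonicity at the particles.)* Since $d=1$, the matrix $J^0$ is symmetric. By Lemma 4, it lies within $2|R|$ of a negative semidefinite matrix. Its diagonal entries of index $(i,j)$ are $2\lambda_j(\lambda_j-Z'(x_j^i))$. Hence (8) gives
$$\int(\lambda_j-Z')_+^2\,d\nu\le C\alpha^2/N\longrightarrow0.\tag{12}$$

*(Step 2. Monotonicity of the limit.)* Let $\zeta\in C_c^\infty(\mathbb R)$ and $f=\sqrt\alpha\,v$. By (2),
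$$\int\mathcal S(\zeta^2Z)\,d\nu=\int\mathcal S(\zeta^2\,\mathrm{id})\,d\nu-\tfrac12\langle\zeta^2f,f\rangle_{\mathcal H}.$$
The first term on the right tends to zero because $\nu\to\mu$. By Lemma 2, Rellich's theorem and the Leibniz rule,
$$\langle\zeta^2f,f\rangle_{\mathcal H}=\ell^{2m}\int\zeta^2|f^{(m)}|^2dx+o(1).$$
Let $\bar Z(y)=\mathbb E_{\bar\gamma}[T\mid x_j=y]$. Since $\mathcal S(\zeta^2Z)=\zeta^2Z'+Z\,\mathcal S(\zeta^2)$, we obtain
$$\limsup\int\zeta^2Z'\,d\nu\le-\int T\,\mathcal S(\zeta^2)(x_j)\,d\bar\gamma=-\int\bar Z\,(\mu\zeta^2)'\,dx.\tag{13}$$
By (12), the left-hand side is at least $\lambda_j\int\mu\zeta^2dx$. Choosing $\zeta$ so that $\mu\zeta^2$ is a translated mollifier shows that $\bar Z'\ge\lambda_j$ as a distribution. So $\bar Z$ has a strictly increasing version.

*(Step 3. Absence of oscillations.)* Let $I$ be a bounded open interval. By (12) and (13), $\int_I|Z'|\,d\nu\le C$. Fix $g_0\in C_c^\infty(I)$ with $\int g_0\,d\mu=1$, and let $\pi=(\int g_0\,d\nu)\,\mu$. The prefactor tends to one.

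Lemma 3, applied to $g-g_0\int g\,d\mu$, gives $\omega(I)\le C/\sqrt\alpha$ for $r=m-1$. Also $\|Z'\|_{H^{m-1}(I)}\le C\sqrt\alpha$ by Lemma 2. Lemma 5 now yields $\int_I|Z'|\,dx\le C$.

Partition $I$ into finitely many intervals $Q$ of length at most $h$. Then
$$\sum_Q\inf_{z\in\mathbb R}\int_{\{x_j\in Q\}}|T-z|\,d\gamma\le\max_Q\nu(Q)\int_I|Z'|\,dx .$$
The minimizing constants stay bounded, since $\nu(Q)\to\mu(Q)>0$. Passing to the limit, the same sum for $\bar\gamma$ is at most $Ch$.

As $h$ and $I$ are arbitrary, $T$ is $\bar\gamma$-almost surely a function of $x_j$, namely $\bar Z(x_j)$. Each $x_j$ is therefore a nondecreasing function of $T$. Thus $\bar\gamma$ is comonotone and equals $\gamma^\star$. ∎

### A.6. Proof of Proposition 5

The proof uses a Lyapunov function built from a tangent vector to the flow. Write $\mathbb E$ for integration against $\gamma(0)$, and $x=X_t$. Let $\xi=DX_t\mathbf 1$, where $\mathbf 1=(1,\dots,1)$. Then
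$$\dot\xi_j=2\lambda_j\big(T(\xi)-\xi_j\big)+\alpha\lambda_jv_j'(x_j)\xi_j .$$
The off-diagonal coefficients of this linear system are positive, so $\xi_j>0$ at all times. Define
$$\mathcal L(t)=\sum_js_j^2\,\mathbb E\big[V_j(x_j)-\log\xi_j\big].$$

*(Step 1. Dissipation.)* By (2), $\mathbb E[v_j'-V_j'v_j]=\|v_j\|_{\mathcal H}^2$. By Cauchy–Schwarz, $T(\xi)\sum\lambda_js_j^2/\xi_j\ge(\sum\lambda_js_j)^2$. Therefore
$$\dot{\mathcal L}\le-\alpha\sum\lambda_js_j^2\|v_j\|_{\mathcal H}^2-2\mathcal D(\gamma(t)),\tag{14}$$
where
$$\mathcal D(\gamma)=\Big(\sum\lambda_js_j\Big)^2-\sum\lambda_js_j^2\Big(1+\int V_j'(x_j)(T-x_j)\,d\gamma\Big).$$
For $\gamma\in\Pi$, put $y_j=(x_j-a_j)/s_j$. Integration by parts gives $\int U'(y_j)\,d\gamma=0$ and $\int U'(y_j)y_j\,d\gamma=1$, so
$$\mathcal D(\gamma)=\frac12\sum_{j,l}\lambda_j\lambda_ls_js_l\int\big(U'(y_j)-U'(y_l)\big)(y_j-y_l)\,d\gamma .$$
Thus $\mathcal D\ge0$ on $\Pi$. Equality holds only when all the $y_j$ coincide, that is, at $\gamma^\star$.

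*(Step 2. Lower bound on $\mathcal L$.)* Integrate Lemma 1 in time with $q=3$ and $p=8$. For $\alpha t\ge1$, this gives
$$M_8(\gamma_j(t))\le C\alpha t,\qquad\frac1t\int_0^tM_3(\gamma_j(r))^2\,dr\le C.\tag{15}$$
Since the initial Fisher information is finite,
$$\mathbb E\,\xi_j=-\int X_{t,j}\,\mathbf 1\cdot\nabla\gamma(0)\,dx\le CM_2(\gamma_j(t))^{1/2}.$$
As $V_j$ is bounded below, Jensen's inequality gives $\mathcal L(t)\ge-C\log(2+\alpha t)$. Hence (14) yields
$$\frac1t\int_0^t\Big(\alpha\sum\lambda_js_j^2\|v_j\|_{\mathcal H}^2+2\mathcal D(\gamma(r))\Big)dr\le\frac{C\log(2+\alpha t)}t\longrightarrow0.\tag{16}$$

*(Step 3. Conclusion.)* By (15), the occupation measures $t^{-1}\int_0^t\delta_{\gamma(r)}\,dr$ are tight on the Wasserstein space. The continuous functions $\mathcal D$ and $W_2(\cdot,\gamma^\star)$ are bounded in absolute value by $C(1+M_2)$, so they are uniformly integrable for these measures.

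By (16), the time average of $\|v_j\|_{\mathcal H}^2$ is then $O(1/\alpha)$. For each point $y$, the value $v_j(y)$ is continuous in $\gamma$ and bounded by $C\|v_j\|_{\mathcal H}$. Every limit of the occupation measures is therefore concentrated on the set where all $v_j$ vanish. As in Lemma 2, this set is $\Pi$.

By (16) again, the mean of $\mathcal D$ under such a limit is nonpositive. By Step 1, the limit is $\delta_{\gamma^\star}$. Uniform integrability finishes the proof. ∎

### A.7. Proof of Proposition 6

The averaged Jacobian of an SVGD field obeys an exact symmetry. For the optimal coupling to comply with it, the Gram matrix of the rescaled field must be at least of the size of $[\Sigma_1,\Sigma_2]$. Stability forces that Gram matrix to be of second order in $W_2(\mu_1,\mu_2)$.

**Lemma 6.** *Take the Gaussian kernel, $\mu=\mathcal N(a,P^{-1})$ and a finitely supported $\nu$. Put $\Lambda=P+2I$. The matrices*
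$$Dv(x)\Lambda+2v(x)(x-a)^\top P\quad(x\in\mathbb R^d)\qquad\text{and}\qquad(P+4I)^{-1}\int Dv\,d\nu$$
*are symmetric.*

**Proof.** We may assume $a=0$. With $w=2x-\Lambda y$,
$$v(x)=\int\kappa(x-y)\,w\,d\nu(y),\qquad Dv(x)=2\int\kappa(x-y)\big[I-w(x-y)^\top\big]d\nu(y).$$
Since $\Lambda(x-y)=w+Px$, the first matrix equals $2\int\kappa(x-y)[\Lambda-ww^\top]\,d\nu(y)$. For the second, integrate in $x$ and symmetrize in $(x,y)$ to obtain
$$\int Dv\,d\nu=\iint\kappa(x-y)\big[2I-(P+4I)(x-y)(x-y)^\top\big]\,d\nu\,d\nu .$$
Multiplying on the left by $(P+4I)^{-1}$ gives a symmetric matrix. ∎

**Proof of Proposition 6.** Put $P_j=\Sigma_j^{-1}$, $\Lambda_j=P_j+2I$, $y_j=x_j-a_j$ and $\varepsilon=W_2(\mu_1,\mu_2)$. Let $L$ be the positive definite matrix with $L\Sigma_1L=\Sigma_2$, so that $y_2=Ly_1$ under $\gamma^\star$. Then
$$|a_1-a_2|+|L-I|+|\Sigma_1-\Sigma_2|\le C\varepsilon .$$
Set $\eta^2=\int|y_2-Ly_1|^2d\bar\gamma$. In this proof, $C$ and $O(\cdot)$ depend only on $\mathcal K$ and $\lambda$.

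Let $\beta_j=\alpha\lambda_j/(2\lambda_1\lambda_2)$ and $D_j=\beta_jDv_j(x_j)$. Equation (4) reads
$$\beta_1v_1(x_1)=x_1-x_2=-\beta_2v_2(x_2).$$

*(Step 1. Averaged Jacobians.)* By Lemma 2, we may assume that $\beta_j$ times the Gram matrix in $\mathcal H$ of the components of $v_j$ converges to a positive semidefinite matrix $\Gamma_j$. By (2), this Gram matrix equals $\int(Dv_j-v_jy_j^\top P_j)\,d\gamma_j$. Hence
$$\lim\int D_1\,d\gamma=\Gamma_1+I-L+O(\eta),\qquad\lim\int D_2\,d\gamma=\Gamma_2+I-L^{-1}+O(\eta).\tag{17}$$
By Lemma 6, the first limit $E$ satisfies $E(P_1+4I)=(P_1+4I)E^\top$. Since $\Gamma_1$ and $L$ are symmetric, $[\Gamma_1-L,P_1]=O(\eta)$. As $\Sigma_2=L\Sigma_1L$, we deduce
$$\big|[\Sigma_1,\Sigma_2]\big|\le C\big|[L,P_1]\big|\le C(\operatorname{tr}\Gamma_1+\eta).\tag{18}$$

*(Step 2. Bound on the Gram matrices.)* Divide $J$ by $2\lambda_1\lambda_2$, and conjugate it by the matrix acting as $\Lambda_j^{1/2}$ on each $x^i_j$. Call the result $\tilde J$; it is still stable. With $W=\Lambda_1^{-1/2}\Lambda_2^{1/2}$, the blocks (7) become
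$$\begin{pmatrix}\Lambda_1^{-1/2}D_1\Lambda_1^{1/2}-I&W\\W^{-1}&\Lambda_2^{-1/2}D_2\Lambda_2^{1/2}-I\end{pmatrix}.$$

Order the coordinates by marginal. Since $R$ does not link different marginals, the off-diagonal block of the symmetric part of $\tilde J$ consists of $N$ copies of $(W+W^{-\top})/2$. Its singular values are $(\sigma+\sigma^{-1})/2\ge1$, where $\sigma$ ranges over those of $W$. So Lemma 4 applies with $p=Nd$.

We now bound the skew part $K$ of $\tilde J$. We have $|W-W^{-\top}|\le C\varepsilon$. By Lemma 6, the skew part of $\Lambda_j^{-1/2}(D_j\Lambda_j)\Lambda_j^{-1/2}$ is at most $C|x_1-x_2||y_j|$. By (8) and $\alpha^2/N\to0$, the matrix $R$ contributes $o(N)$ to the trace and $o(\sqrt N)$ to $|K|$. Lemma 4 therefore gives
$$\lim\int\operatorname{tr}(D_1+D_2)\,d\gamma\le C\varepsilon^2+C\int|y|^2|x_1-x_2|^2\,d\bar\gamma\le C(\varepsilon^2+\eta).$$
For the last step, write $x_1-x_2=(a_1-a_2)+(I-L)y_1-(y_2-Ly_1)$ and use
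$$\int|y|^2|y_2-Ly_1|^2d\bar\gamma\le\eta\Big(\int|y|^4|y_2-Ly_1|^2d\bar\gamma\Big)^{1/2}\le C\eta,$$
which holds because the marginals of $\bar\gamma$ are Gaussian. Since $\operatorname{tr}(L+L^{-1}-2I)\le C\varepsilon^2$, equation (17) yields
$$\operatorname{tr}\Gamma_1+\operatorname{tr}\Gamma_2\le C(\varepsilon^2+\eta).\tag{19}$$

*(Step 3. Conclusion.)* By (18) and (19),
$$C\eta\ge\big|[\Sigma_1,\Sigma_2]\big|-C\varepsilon^2 .$$
Expanding the square and using the marginals of $\bar\gamma$ gives
$$G(\bar\gamma)-G(\gamma^\star)=\lambda_1\lambda_2\int\big|L^{-1/2}(y_2-Ly_1)\big|^2d\bar\gamma\ge\eta^2/C .$$
Finally, by (1),
$$W_2(T_\#\bar\gamma,b)\ge\sqrt{\operatorname{Var}(b)}-\sqrt{\operatorname{Var}(T_\#\bar\gamma)}\ge\frac{G(\bar\gamma)-G(\gamma^\star)}{2\sqrt{\operatorname{Var}(b)}}\ge\frac{\eta^2}C .$$
Combining this with the lower bound on $\eta$ proves the proposition. ∎
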